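# A Short Proof of the Rate, Communication and MSE Bounds for Distributed Regression With Dithered Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main result of Fernandes, Raginsky and Coleman on distributed regression from sub-Gaussian measurements over a compact domain. The result bounds the bit rate, the in-network communication and the mean-square error (MSE) of a scheme based on dithered scalar quantization. Our proof of the rate bound rests on the multinomial theorem and on one comparison with a discrete Gaussian law. It needs no densities, differential entropy, redundancy theorem or continuity of entropy. The bound holds for the idealized codelength of the original analysis, and for the actual bit count when arithmetic coding replaces per-sensor Huffman coding. Its vanishing remainder depends on the quantizer distortion $\varepsilon$, and networks of fewer than $2^\varepsilon$ sensors are run without cooperation. Examples show that the original statement needs these qualifications.**

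***Index Terms*—Conditional rate-distortion function, discrete Gaussian distribution, dithered quantization, nonparametric regression, sensor networks, universal coding.**

## I. Introduction

Suppose that many sensors, scattered at random over a region, each take one noisy reading of a spatial field. A distant fusion center (FC) is to reconstruct the field. Neither side knows the law of the readings, and every transmitted bit costs energy. How many bits must reach the FC, and how much must the sensors say to each other?

Fernandes, Raginsky and Coleman [1] proposed a scheme in three stages. Each sensor applies a dithered uniform quantizer with distortion $\varepsilon$. The indices are compressed with a probability model that is learned along a routing path. The FC then forms an orthogonal series estimate. Their main result, restated in Section III, is that the rate is asymptotically at most 0.754 bit above the conditional rate-distortion function, that each sensor sends polylogarithmically many messages, and that quantization affects only a constant in the MSE bound.

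Most of the work lies in the rate bound. The proof in [1] passes from the codelength to the entropy of an index given discretized side information, and then to its entropy given exact side information. It identifies the latter with the mutual information of an additive-noise channel, and finishes with a capacity estimate. We replace this chain with two observations.

- **Discretization can be handled in mean square.** Given a good reproduction of the reading, the index is an integer within mean-square distance $1/6$ of a known real number. A discrete Gaussian centered at that number bounds its entropy. Discretizing the side information only moves the center slightly in $L^2$.
- **The codelength can be bounded sequence by sequence.** The multinomial theorem gives all the accuracy required, and it makes no difference that the alphabet was chosen from the data.

Sections II and III give the model and the result. Sections IV and V treat compression and estimation, and Section VI compares the two proofs. Appendix A justifies three qualifications to the original statement and is not used in the proof. The whole proof is in Appendix B.

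### A. Related Work

We know of no proof of the full result other than that of [1]. The 0.754-bit bound for dithered quantization is due to Ziv [2]. Zamir and Feder [3] derived it through an equivalent additive-noise channel, and [1] follows them. Reani and Merhav [4] extended it to separate encoders, and their rederivation also uses that channel and differential entropy. From Ziv's argument we take the idea of revealing a good reproduction and bounding the entropy that remains.

Our other tools are also known. Writing a random variable as a function of the side information and an independent seed is the functional representation lemma [6]. Discrete Gaussian comparisons for integer-valued variables appear, for example, in Rioul [7]. Individual-sequence bounds for the Krichevsky–Trofimov (KT) estimator [5] are classical, with better constants than ours [8, ch. 9], and our crude version uses the counting of the method of types [9]. The uniformity of the dithered error goes back to Schuchman [10]. The maximal inequality and the use of Parseval's identity are as in [1]. Our contribution is the combination of the seed with the discrete Gaussian, which gives Ziv's bound and the passage to discretized side information in a single step.

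## II. Problem Formulation

### A. Sensor Data Model

Sensor $i$ has location $X_i$ in a compact set $\mathcal X\subset\mathbb R^d$ and measurement $Y_i\in\mathbb R$. We write $\log$ for the base-2 logarithm and assume the following.

1) The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. copies of $(X,Y)$. The FC knows the law $\Pr_X$ and all the locations, and each sensor knows its own location.

2) For some unknown $\lambda,\Lambda<\infty$,
$$\mathbb E\{e^{\tau Y}|X\}\le\Lambda e^{\lambda^2\tau^2/2},\qquad \tau\in\mathbb R. \tag{1}$$

3) A parameter $\varepsilon>0$ is fixed, and $\delta\triangleq\sqrt{12\varepsilon}$. The dither signals $U_i$ are i.i.d., uniform on $\mathcal U=[-\delta/2,\delta/2]$, and independent of the data. Sensor $i$ and the FC both know $U_i$.

The continuous densities assumed in [1] are not needed.

### B. Communication Setup

The sensors lie on a routing path in the order $1,\dots,n$. Neighbors on the path exchange real scalars, while messages to the FC are binary. The FC produces an estimate $\widehat f_n$ of $\eta(x)=\mathbb E\{Y|X=x\}$.

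Let $R_n$ be the expected number of bits sent to the FC and $C_n$ the expected number of scalars exchanged, both divided by $n$. Put
$$\mathrm{MSE}(\widehat f_n,\eta)=\mathbb E\int(\widehat f_n-\eta)^2\,d\mathrm{Pr}_X .$$
The benchmark for $R_n$ is the conditional rate-distortion function
$$R_{Y|X}(\varepsilon)=\inf\big\{I(Y;W|X):\ \mathbb E(Y-W)^2\le\varepsilon\big\},$$
where $W$ ranges over real random variables jointly distributed with $(X,Y)$.

## III. Outline of the Approach and Summary of Results

For the scheme described in Sections IV and V, we prove the three bounds of [1, Sec. III] for every $\varepsilon>0$ and $n\ge1$:
$$R_n\le R_{Y|X}(\varepsilon)+0.754+\frac{K_1\sqrt{\log^5n}}{\sqrt\varepsilon\,n}+\Delta_n, \tag{2}$$
$$C_n\le\frac{K_2\sqrt{\log^3n}}{\sqrt\varepsilon}, \tag{3}$$
$$\mathrm{MSE}(\widehat f_n,\eta)\le\frac{(K_3+\varepsilon)L_n}{n}+\Gamma_n. \tag{4}$$
Apart from fixed design constants, $K_1,K_2,K_3$ depend only on $\lambda$ and $\Lambda$. The sequences $\Delta_n$ and $\Gamma_n$ are nonincreasing and tend to zero, and $L_n$ is set by the FC's choice of cutoff.

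The quantizer, the discretization, the predictive model and the estimator are those of [1]. Three points in the original statement need care, and Appendix A shows that a literal reading fails at each of them.

1) The analysis in [1] counts ideal codelengths, which per-sensor Huffman codes need not attain. We bound the same ideal length, and attain it within two bits in total by arithmetic coding.

2) Message passing cannot satisfy (3) as $\varepsilon\to\infty$ with $n$ fixed. We switch it off for the finitely many $n<2^\varepsilon$.

3) The sequence $\Delta_n$ depends on $\varepsilon$ as well as on $\Pr_{XY}$, as does the sequence constructed in the proof in [1].

## IV. Encoding and Decoding

Sensor $i$ computes an index $M_i$, from which the FC will form $\widehat Y_i$:
$$M_i=\left\lfloor\frac{Y_i+U_i}{\delta}+\frac12\right\rfloor,\qquad \widehat Y_i=\delta M_i-U_i .$$
Fix a prefix code for the integers that spends at most $c_0(1+|m|)$ bits on $m$, such as a signed Elias code [11]. If $n<2^\varepsilon$, each sensor sends its index in this code.

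Now let $n\ge2^\varepsilon$, so that $n\ge2$. Put $q=c\lfloor\sqrt{\log n}\rfloor$ for a fixed positive integer $c$. Partition each of $\mathcal X$ and $\mathcal U$ into at most $q$ Borel cells, with the largest diameter tending to zero as $n\to\infty$. Replacing $X_i$ and $U_i$ by fixed representatives of their cells gives the *context* $S_i=(\widetilde X_i,\widetilde U_i)$. It takes at most $q^2$ values and is known to the FC. Encoding has three steps.

1) *Range.* One forward and one backward pass give every sensor $\underline m=\min_iM_i$ and $\overline m=\max_iM_i$. These two integers go to the FC as a header. Let $N=\overline m-\underline m+1$.

2) *Prediction.* Sensor $i$ receives, updates and forwards the table of at most $Nq^2$ counts $k_i(m,s)=\#\{j<i:(M_j,S_j)=(m,s)\}$. Its KT prediction is
$$\widehat P_i(m)=\frac{k_i(m,S_i)+1/2}{\sum_{m'}k_i(m',S_i)+N/2},\qquad \underline m\le m\le\overline m . \tag{5}$$
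This is the predictor of [1, eqs. (2), (3)]. With $\widehat P=\prod_i\widehat P_i(M_i)$, the ideal codelength is $-\log\widehat P$.

3) *Arithmetic coding* [9]. Sensor $i$ receives the endpoints of a half-open interval, initially $[0,1)$. It splits the interval in the proportions (5) and forwards the piece belonging to $M_i$. The final interval has length $\widehat P$, so it contains a dyadic interval whose binary address has $\lceil-\log\widehat P\rceil+1$ digits. That address is sent to the FC.

Given the header and the contexts, different index sequences have disjoint final intervals. The code is therefore prefix-free, and the FC recovers $M_1,\dots,M_n$ in turn by repeating the splits.

*Remark 4.1:* Nothing depends on passing endpoints of unlimited precision. One may send an address and reset the interval after every $q$ sensors, keeping the counts. The endpoints are then fractions with denominator at most $(2n+N)^q$. The rate grows by at most $2/q$, which can be added to $\Delta_n$.

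### A. Analysis of Performance

Let $(M,S,U,\widehat Y)$ denote the variables of a generic sensor. Among these, only $S$ depends on $n$. The first result bounds the entropy given the discretized side information directly.

*Theorem 4.1:* If $\mathbb EY^2<\infty$, then
$$\limsup_{n\to\infty}H(M|S)\le R_{Y|X}(\varepsilon)+0.754 .$$

*Proof:* Appendix B-B. ∎

Since $H(M|X,U)\le H(M|S)$, this contains [1, Theorem 4.1]. The next result is deterministic.

*Theorem 4.2:* Let $n\ge2^\varepsilon$. For every realization of the data and every conditional probability mass function $P(m|s)$ on the integers,
$$-\log\widehat P\le-\sum_{i=1}^n\log P(M_i|S_i)+2Nq^2\log(2n).$$

*Proof:* Appendix B-C. ∎

Taking expectations and combining the two gives the guarantees for the encoder.

*Theorem 4.3:* Under the assumptions of Section II, the encoder above satisfies (2) and (3) for all $n\ge1$. The constants $K_1,K_2$ depend only on $\lambda,\Lambda,c,c_0$. For the chosen partitions and integer code, $\Delta_n$ depends only on $\Pr_{XY}$ and $\varepsilon$, is nonincreasing, and tends to zero.

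*Proof:* Appendix B-D. ∎

## V. Estimation of the Regression Function

Let $\{\varphi_j\}_{j\ge0}$ be an orthonormal basis of $L^2(\mathcal X,\Pr_X)$, and let $\theta_j$ be the coefficients of $\eta$. Choose integer cutoffs $J_n\uparrow\infty$, and put
$$L_n=(J_n+1)\max_{j\le J_n}\|\varphi_j\|_\infty^2,\qquad \Gamma_n=\sum_{j>J_n}\theta_j^2 .$$
The FC computes
$$\widehat\theta_j=\frac1n\sum_{i=1}^n\varphi_j(X_i)\widehat Y_i,\qquad \widehat f_n=\sum_{j=0}^{J_n}\widehat\theta_j\varphi_j .$$

### A. Analysis of Performance

*Theorem 5.1:* Under the assumptions of Section II, with $K_3=2\Lambda e^{\lambda^2/2}$,
$$\mathrm{MSE}(\widehat f_n,\eta)\le\frac{(K_3+\varepsilon)(J_n+1)}{n}+\Gamma_n .$$
In particular, (4) holds, and the MSE tends to zero whenever $L_n/n\to0$.

*Proof:* Appendix B-E. ∎

The minimax discussion in [1, Sec. VI] uses the scheme only through (4), so it is unaffected.

## VI. Summary and Future Directions

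We have derived the bounds (2)–(4) from textbook facts, with the qualifications listed in Section III. Table I shows what replaces each step of the original rate analysis.

**TABLE I. Steps in the Two Proofs of the Rate Bound**

| Task | Proof in [1] | Present proof |
|---|---|---|
| Entropy of an index | Equivalent channel, the argument of [3], and a capacity bound | Chain rule and one discrete Gaussian |
| Discretized side information | Convergence of conditional entropy, asserted from continuity of densities | The same Gaussian, with its center moved in $L^2$ |
| Cost of learning the model | Redundancy theorem of [5] and a decomposition of divergences | Multinomial theorem |
| Random alphabet | Conditioning on $N$ | No step needed |

The argument traces the discretization loss to an $L^2$ approximation error for a near-optimal reproduction. It would be natural to use this to obtain rates for $\Delta_n$ under smoothness assumptions.

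## Appendix A
## The Three Qualifications

*1) Huffman codes.* Let $Y\sim\mathrm{Normal}(0,\varepsilon)$ be independent of $X$, so that $R_{Y|X}(\varepsilon)=0$. With probability tending to one, $N\ge2$, and then every per-sensor Huffman codeword has at least one bit. Hence $\liminf R_n\ge1>0.754$ for that implementation.

*2) Large $\varepsilon$.* If the table is always passed along the path, then $C_n\ge(n-1)/n$. For fixed $n\ge2$, the right side of (3) tends to zero as $\varepsilon\to\infty$.

*3) Dependence of $\Delta_n$ on $\varepsilon$.* Let $X=(X',X'')$ be uniform on $[0,1]^2$, and let $Y=X'+\sigma(X'')\xi$ with $\xi$ an independent standard normal variable. Take $\sigma^2(x)=2^{-1/x^2}$ for $x>0$ and $\sigma(0)=1$. This model satisfies all the assumptions of [1]. Set $\varepsilon=1/n$.

The variable $Y+U$ has the independent uniform summand $X'$, so its density is at most 1 and $\Pr(M=m)\le\delta$ for all $m$. Given the contexts, the codelengths with header satisfy Kraft's inequality, whether they are ideal, Huffman or arithmetic. Therefore
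$$R_n\ge H(M|S)\ge\log(1/\delta)-2\log q=\tfrac12\log n-O(\log\log n).$$
On the other hand, $\sigma^2\le1$ everywhere, and $\sigma^2(X'')\le1/n$ with probability $1/\sqrt{\log n}$. Using the optimal Gaussian test channel at each location gives
$$R_{Y|X}(1/n)\le\tfrac12\,\mathbb E\log^+\!\big(n\sigma^2(X'')\big)\le\tfrac12\log n-\tfrac12\sqrt{\log n}.$$
Thus $R_n-R_{Y|X}(1/n)\to\infty$, while the third term of (2) tends to zero. No single null sequence $\Delta_n$ serves for all $\varepsilon$.

## Appendix B
## Proofs

From information theory we use only the chain rule, the data processing inequality, and the following two inequalities [9].

- *Gibbs:* $H(M|V)\le\mathbb E\{-\log Q(M|V)\}$ for every conditional probability mass function $Q$.
- *Pinsker:* $\int f\ln(f/p)\ge\frac12\big(\int|f-p|\big)^2$ for probability densities $f$ and $p$. It serves only to secure the last decimal of 0.754.

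### A. The Quantization Error

The rounding error $\delta\lfloor v/\delta+1/2\rfloor-v$ is a $\delta$-periodic function of $v$. For fixed $y$, the point $v=y+U$ is uniform over one period. So the law of the error does not depend on $y$, and at $y=0$ the error equals $-U$ almost surely. Consequently, for any $V$ such that $(Y,V)$ is independent of $U$,
$$\mathbb E\{\widehat Y-Y\,|\,Y,V\}=0,\qquad \mathbb E\{(\widehat Y-Y)^2\,|\,Y,V\}=\frac{\delta^2}{12}=\varepsilon. \tag{B1}$$

### B. Proof of Theorem 4.1

Fix $W$ with $\mathbb E(Y-W)^2\le\varepsilon$, and let $F(x,\cdot)$ be the quantile function of $W$ given $X=x$. Only the joint laws matter, so we may generate the variables as follows. Draw $X$, $U$ and a uniform seed $T\in[0,1]$ independently, set $W=F(X,T)$, and draw $Y$ from its conditional law given $(X,W)$. Then
$$H(M|S)-H(M|S,T)=I(M;T|S)\le I(X,Y,U;T)=I(Y;T|X)\le I(Y;W|X). \tag{B2}$$
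The first inequality holds because $(M,S)$ is a function of $(X,Y,U)$. The next equality holds because $U$ is independent of $(X,Y,T)$ and $X$ is independent of $T$. The last step uses the Markov chain $T\to W\to Y$ given $X$.

To bound $H(M|S,T)$, put
$$G=\frac{W+U}{\delta},\qquad G_n=\mathbb E\{G|S,T\}.$$
Since $\delta(M-G)=(\widehat Y-Y)+(Y-W)$, (B1) gives
$$\mathbb E(M-G)^2\le2\varepsilon/\delta^2=1/6 .$$
Also, $G$ is uniform modulo 1, because $U/\delta$ is uniform on a unit interval and independent of $W$.

Next, $G_n\to G$ in $L^2$. Indeed, $G$ is a square-integrable function of $(X,U,T)$, so it can be approximated in $L^2$ by $g(X,U,T)$ with $g$ continuous on the compact set $\mathcal X\times\mathcal U\times[0,1]$. As the cells shrink, $g(\widetilde X,\widetilde U,T)\to g(X,U,T)$ uniformly. The claim follows because $G_n$ is the best $L^2$ approximation to $G$ by a function of $(S,T)$.

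Now consider the discrete Gaussian law
$$Q(m|v)=\frac{e^{-3(m-v)^2}}{Z(v)},\qquad Z(v)=\sum_{m\in\mathbb Z}e^{-3(m-v)^2}.$$
Gibbs' inequality with center $v=G_n$ gives
$$H(M|S,T)\le3(\log e)\,\mathbb E(M-G_n)^2+\mathbb E\log Z(G_n).$$
The function $\log Z$ is smooth and 1-periodic, hence Lipschitz. The right side therefore converges to the same expression with $G$ in place of $G_n$, which is at most
$$\kappa\triangleq\tfrac12\log e+\int_0^1\log Z(v)\,dv .$$
Combining this with (B2) and taking the infimum over $W$, we obtain
$$\limsup_{n\to\infty} H(M|S)\le R_{Y|X}(\varepsilon)+\kappa .$$

Since $\int_0^1Z=\int_{\mathbb R}e^{-3v^2}dv=\sqrt{\pi/3}$, Jensen's inequality gives $\kappa\le\frac12\log(\pi e/3)=0.7546\ldots$. This is the constant that [1] derives and abbreviates to 0.754.

The abbreviated value is in fact valid. The function $p=\sqrt{3/\pi}\,Z$ is the density on $[0,1]$ of a $\mathrm{Normal}(0,1/6)$ variable reduced modulo 1. Hence
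$$\int_0^1|p-1|\ge\int_0^1\big(p(v)-1\big)\cos(2\pi v)\,dv=e^{-\pi^2/3}.$$
Pinsker's inequality with $f=1$ gives $\int_0^1\ln p\le-\frac12e^{-2\pi^2/3}$, and so
$$\kappa\le\frac{1+\ln(\pi/3)-e^{-2\pi^2/3}}{2\ln2}<\frac{1+0.0462-0.0013}{2\ln 2}<0.754 .\qquad∎$$

### C. Proof of Theorem 4.2

Fix a context $s$. Suppose it occurs $t\le n$ times, of which $k_m$ have index $m$. By (5), these sensors contribute to $\widehat P$ the factor
$$\frac{\prod_{m=\underline m}^{\overline m}\ \prod_{j=0}^{k_m-1}(j+\frac12)}{\prod_{j=0}^{t-1}(j+\frac N2)}.$$
For $1\le k\le n$ we have $\prod_{j=0}^{k-1}(j+\frac12)\ge\frac12(k-1)!\ge k!/(2n)$, and the bound $k!/(2n)$ also holds for $k=0$. The denominator is at most
$$\prod_{j=0}^{t-1}(j+N)=t!\prod_{l=1}^{N-1}\Big(1+\frac tl\Big)\le t!\,(2n)^N .$$
The factor is therefore at least
$$(2n)^{-2N}\,\frac{\prod_mk_m!}{t!}\ \ge\ (2n)^{-2N}\prod_mP(m|s)^{k_m}.$$
The last inequality holds because $\frac{t!}{\prod_m k_m!}\prod_mP(m|s)^{k_m}$ is one term in the expansion of $\big(\sum_mP(m|s)\big)^t=1$. Multiply over the at most $q^2$ contexts and take logarithms. ∎

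### D. Proof of Theorem 4.3

Let $n\ge2^\varepsilon$, and put $Y^*=\max_i|Y_i|$ and $B=2+2\max_i|M_i|$. Then $N\le B$, and the header has at most $c_0B$ bits. Since $|\delta M_i-Y_i|\le\delta$, we have $2\le B\le4+2Y^*/\delta$. For $\tau>0$, Jensen's inequality and (1) give
$$e^{\tau\mathbb EY^*}\le\sum_{i=1}^n\mathbb E\{e^{\tau Y_i}+e^{-\tau Y_i}\}\le2n\Lambda e^{\lambda^2\tau^2/2}.$$
Optimizing over $\tau$ yields $\mathbb EY^*\le\sqrt{2\lambda^2\ln(2\Lambda n)}$. Because $\log n\ge\max(1,\varepsilon)$, it follows that
$$\mathbb EB\le K_0\sqrt{(\log n)/\varepsilon} \tag{B3}$$
for some $K_0=K_0(\lambda,\Lambda)$.

Each sensor sends at most four scalars to find the range, two interval endpoints, and $Nq^2$ counts. Hence
$$C_n\le6+q^2\,\mathbb EB\le(3+c^2)(\log n)\,\mathbb EB,$$
and (B3) gives (3) with $K_2=(3+c^2)K_0$. For $n<2^\varepsilon$ we have $C_n=0$.

For the rate, apply Theorem 4.2 with $P$ the true conditional law of $M$ given $S$, and take expectations. Adding the header and the two bits for arithmetic coding, we get
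$$
\begin{aligned}
nR_n&\le nH(M|S)+2+\big(c_0+2q^2\log(2n)\big)\mathbb EB\\
&\le nH(M|S)+(1+c_0+4c^2)(\log^2n)\,\mathbb EB .
\end{aligned} \tag{B4}
$$
Let $h_n=H(M|S)$ for $n\ge2^\varepsilon$, and $h_n=R_n$ for the finitely many other $n$. In both cases the integer code shows that $h_n\le c_0\mathbb E(1+|M|)<\infty$. Define
$$\Delta_n=\sup_{k\ge n}\big(h_k-R_{Y|X}(\varepsilon)-0.754\big)^+ .$$
This sequence is finite and nonincreasing, and it tends to zero by Theorem 4.1. Together with (B3) and (B4), it gives (2) for all $n$, with $K_1=(1+c_0+4c^2)K_0$. ∎

### E. Proof of Theorem 5.1

From $y^2\le e^y+e^{-y}$ and (1), we have $\mathbb E\{Y^2|X\}\le K_3$. In particular, $\eta\in L^2$ and $\Gamma_n\downarrow0$. By (B1),
$$\mathbb E\{\widehat Y|X\}=\eta(X),\qquad \mathbb E\{\widehat Y^2|X\}\le K_3+\varepsilon .$$
So $\widehat\theta_j$ is an average of $n$ i.i.d. terms with mean $\theta_j$, and
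$$\mathbb E(\widehat\theta_j-\theta_j)^2\le\frac1n\,\mathbb E\{\varphi_j(X)^2\widehat Y^2\}\le\frac{K_3+\varepsilon}{n}.$$
By Parseval's identity, the MSE equals $\sum_{j\le J_n}\mathbb E(\widehat\theta_j-\theta_j)^2+\Gamma_n$, which proves the stated bound. Finally, $\|\varphi_j\|_\infty\ge1$ gives $J_n+1\le L_n$, and (4) follows. ∎
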